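# Causal and chaotic phases of the asymmetric linear double autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the stationary solution of an asymmetric linear double autoregression is a function of its own innovations. The order is arbitrary, and the conditional mean may be linear or of continuous threshold type. Under a geometric drift condition, such a representation exists if and only if the top Lyapunov exponent $\lambda$ of the Jacobian matrices is nonpositive. This exponent differs from the one that governs stability. If $\lambda<0$, the effect of a shock decays geometrically. If $\lambda=0$, the representation exists, but the truncated functional dependence coefficients have partial sums of order $\sqrt n$, up to a logarithm. If $\lambda>0$, even the whole two-sided innovation sequence does not determine the process, and the missing information per observation is the sum of the positive exponents. For Gaussian innovations, leverage produces this last phase on an open set of parameters at every order.

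## 1 Introduction

A time series model is commonly read as a mechanism that turns shocks into observations, so that

$$y_t=G(\eta_t,\eta_{t-1},\ldots) \tag{1.1}$$

for a measurable function $G$. A solution of this form is called *causal*. It is the starting point of the functional dependence theory of Wu (2005), and it justifies the belief that a simulated path forgets its initial value. For irreducible affine recursions with independent and identically distributed (i.i.d.) coefficients, stationarity and causality hold together, and one Lyapunov exponent decides both (Bougerol and Picard, 1992).

Double autoregressions (Ling, 2007; Zhu, Zheng and Li, 2018) are not affine in the state. To describe leverage in heavy-tailed data, Tan and Zhu (2020) introduced the asymmetric linear double autoregression

$$y_t=\sum_{i=1}^p\alpha_iy_{t-i}+\eta_t\Big(\omega+\sum_{i=1}^p(\beta_{i+}y_{t-i}^+-\beta_{i-}y_{t-i}^-)\Big), \tag{1.2}$$

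where $y^+=\max\{y,0\}$ and $y^-=\min\{y,0\}$. They gave a sufficient condition for a unique stationary solution, and noted that nonlinearity makes an exact condition difficult. Cline and Pu (2004) give a sharp criterion for geometric ergodicity. Both results construct the *law* of the process. Neither says whether the innovations determine its *path*.

The usual route to (1.1) is global contraction on average (Diaconis and Freedman, 1999; Wu and Shao, 2004), which is only sufficient. Doukhan and Truquet (2026) recently exhibited discontinuous, uniformly ergodic autoregressions without a causal solution. For smooth first-order models, they showed that a positive exponent prevents trajectories with common innovations from converging almost surely, and observed that this does not yet exclude (1.1). They asked whether a negative exponent suffices for (1.1), and what happens in threshold models whose stability comes from a drift condition.

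Related questions have been studied for random dynamical systems. Local contraction and an accessibility property yield synchronization (Flandoli, Gess and Scheutzow, 2017; Newman, 2018). Positive exponents yield entropy for smooth random maps (Ledrappier and Young, 1988). A division into three phases is known for nondegenerate stochastic flows (Baxendale and Stroock, 1988; Baxendale, 1991) and for circle endomorphisms with additive noise (Goverse, Homburg and Lamb, 2025). These classifications do not cover (1.2), whose maps fold, act on an unbounded space of arbitrary dimension, and are driven by a single scalar noise.

This paper makes four contributions.

First, Section 2 gives a necessary and sufficient condition for (1.1). It holds at every order, includes the critical case, and allows any continuous piecewise affine mean. No contraction, accessibility or irreducibility hypothesis is imposed. This answers both questions of Doukhan and Truquet for the present class.

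Secondly, Section 3 computes exactly how much information the innovations leave undetermined.

Thirdly, Section 4 finds the rate at which shocks are forgotten. The main step is to show that the expected logarithmic growth of every tangent vector is linear up to a *bounded* error. This is proved by locating the poles of the Jacobian product, viewed as a rational function of the observations.

Finally, Section 5 shows that asymmetry can destroy causality in a geometrically ergodic model.

Section 6 concludes, and the Appendix contains the proofs. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and a prime denotes transposition. The constants $c,C>0$ and $\rho\in(0,1)$ may change from line to line.

## 2 Existence of a causal solution

Let $Y_t=(y_t,\ldots,y_{t-p+1})'$ and consider

$$y_t=m(Y_{t-1})+\eta_t\sigma(Y_{t-1}),\qquad \sigma(x)=\omega+\sum_{i=1}^p(\beta_{i+}x_i^+-\beta_{i-}x_i^-). \tag{2.1}$$

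Here $\omega$ and all $\beta_{i\pm}$ are positive, as in the estimation theory of Tan and Zhu (2020). The function $m$ is continuous and piecewise affine. Thus there is a finite family $\mathcal H$ of hyperplanes, with union $\mathcal N$, such that $m$ is affine on each component of $\mathbb R^p\setminus\mathcal N$. We include the coordinate hyperplanes in $\mathcal H$ and call the components *regimes*. Points of $\mathcal N$ are assigned to an adjacent regime, and $S_t$ denotes the regime of $Y_t$. For model (1.2), the regimes are the orthants.

Write (2.1) as $Y_t=F(Y_{t-1},\eta_t)$. Let $Y_t^x$ be the trajectory started from $x$ at time zero, and let $P_x$ and $E_x$ refer to this initial value.

**Assumption 1.** The $\eta_t$ are i.i.d. with a bounded, continuous and everywhere positive density $f$.

**Assumption 2.** There are $\kappa_0\in(0,1]$, $k_0\ge1$ and $\rho_0<1$ such that $E|\eta_t|^{\kappa_0}<\infty$ and $E_x|Y_{k_0}|^{\kappa_0}\le\rho_0|x|^{\kappa_0}+C$ for all $x$.

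Assumption 2 is the usual geometric drift condition, and it is close to necessary for stationarity. When $(1+|u|)f(u)$ is bounded, it holds if the growth exponent $\gamma$ of Cline and Pu (2004) is negative, while the chain is transient if $\gamma>0$; see their Theorems 3.2 and 3.3.

A *stationary solution* is a strictly stationary sequence $\{(y_t,\eta_t):t\in\mathbb Z\}$ satisfying (2.1), with $\eta_t$ independent of $\{(y_s,\eta_s):s<t\}$. The $p$-step transition density is positive, continuous and bounded by $(\sup f/\omega)^p$. Hence the chain is geometrically ergodic, and its invariant law $\pi$ has a finite moment of order $\kappa_0$ (Meyn and Tweedie, 1993, Chapter 15). A stationary solution therefore exists and is unique in law. Any solution of the form (1.1) has this law.

Suppose that $m$ and $\sigma$ have gradients $a$ and $b$ in regime $s$. The Jacobian of $F(\cdot,e)$ there is

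$$A(s,e)=\begin{pmatrix}a_1+eb_1&\cdots&a_{p-1}+eb_{p-1}&a_p+eb_p\\1&&&0\\&\ddots&&\vdots\\&&1&0\end{pmatrix}.$$

Put $A_t=A(S_{t-1},\eta_t)$ and $\Phi_n=A_n\cdots A_1$. Let $s_i(\cdot)$ denote the $i$th largest singular value. Along the stationary solution, the limits

$$\lambda_i=\lim_{n\to\infty}n^{-1}\ln s_i(\Phi_n),\qquad i=1,\ldots,p,$$

exist almost surely and are finite constants. Write $\lambda=\lambda_1$ and $\boldsymbol\eta=\{\eta_t:t\in\mathbb Z\}$.

**Theorem 1.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) $\lambda\le0$.*

*(b) Model (2.1) has a causal solution.*

*(c) Any two stationary solutions with the same innovations coincide almost surely.*

*(d) The stationary solution is almost surely a measurable function of $\boldsymbol\eta$.*

*(e) For every $x$, $Y_n^x-Y_n\to0$ in probability, where $Y_n$ is the stationary solution with the same innovations.*

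The exponent $\gamma$ describes the size of one large trajectory, whereas $\lambda$ describes the distance between two typical neighbouring trajectories. The inequality in (a) is not strict, in contrast with the affine case.

**Remark 1.** The sufficient conditions in Theorem 1 of Tan and Zhu (2020) force $\lambda<0$. The first coordinate $d_t$ of $\Phi_tv$ satisfies $d_t=\sum_i(\alpha_i\pm\beta_{i\pm}\eta_t)d_{t-i}$, with signs fixed by the past. Either of their conditions gives $E|d_t|^\kappa\le\sum_ic_iE|d_{t-i}|^\kappa$ with $\sum_ic_i<1$. Their estimation theory does not use these conditions, and it covers parameters with $\lambda\ge0$ as well.

## 3 Information not contained in the innovations

Let $H(\cdot\mid\cdot)$ denote conditional Shannon entropy, and put $S_0^{n-1}=(S_0,\ldots,S_{n-1})$.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\lim_{n\to\infty}\frac1nH(S_0^{n-1}\mid\boldsymbol\eta)=\sum_{i=1}^p\lambda_i^+. \tag{3.1}$$

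*If $\lambda>0$, then almost surely the conditional law of $Y_0$ given $\boldsymbol\eta$ has no atoms.*

Identity (3.1) is a formula of Pesin type. For model (1.2), its left side is the uncertainty per observation about the *signs* of the returns, for an observer who knows every past and future shock. In particular, $\sum_i\lambda_i^+\le\ln2$ in that model, whatever its order.

## 4 Functional dependence

A *coupled pair* consists of two trajectories $Y_t$ and $\widetilde Y_t$, $t\ge0$, driven by the same innovations $\eta_1,\eta_2,\ldots$. The initial pair is independent of these innovations, and both of its marginals equal $\pi$.

An example is the coupling of Wu (2005), in which $y_t^*$ is obtained from the stationary solution by replacing $\eta_0$ with an independent copy. Since $y_t$ may have infinite mean, we use the truncated coefficients

$$\delta_t=E\min\{1,|y_t-y_t^*|\}.$$

**Theorem 3.** *Under Assumptions 1 and 2, there is $\kappa>0$ with the following properties.*

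*(i) If $\lambda<0$, every coupled pair satisfies $E|Y_t-\widetilde Y_t|^\kappa\le C\rho^t$.*

*(ii) If $\lambda=0$, every coupled pair satisfies $\sum_{t=0}^nE|Y_t-\widetilde Y_t|^\kappa\le C\sqrt n$ for $n\ge1$. Moreover, for all large $n$,*

$$c\,\frac{\sqrt n}{\ln n}\le\sum_{t=0}^n\delta_t\le C\sqrt n. \tag{4.1}$$

Part (i) is the geometric moment contraction of Wu and Shao (2004). By Hölder's inequality, it extends to every order $q$ such that $y_t$ has a moment of order greater than $q$. This property implies causality, so Theorems 1 and 3 show that it holds *if and only if* $\lambda<0$.

At $\lambda=0$, the process is both causal and geometrically ergodic. Nevertheless, its functional dependence measures are not summable in any $L^q$ with $q\ge1$.

## 5 The effect of asymmetry

Return to model (1.2). Let $\pi_+$ and $\pi_-$ be the stationary probabilities of a positive and a negative observation. Taking determinants gives

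$$\sum_{i=1}^p\lambda_i=\pi_+E\ln|\alpha_p+\beta_{p+}\eta_t|+\pi_-E\ln|\alpha_p-\beta_{p-}\eta_t|. \tag{5.1}$$

For $p=1$, this is a formula for $\lambda$. The growth exponent $\gamma$ then averages the same two expectations, with weights proportional to $P(\alpha_1-\beta_{1-}\eta_t<0)$ and $P(\alpha_1+\beta_{1+}\eta_t<0)$ (Cline and Pu, 2004, Example 4.1). Under symmetry the two expectations agree, so the weights do not matter. Under asymmetry they do.

**Theorem 4.** *Consider model (1.2) under Assumption 1, with $E\eta_t=0$ and $E\eta_t^2=1$.*

*(i) If $p=1$, $\beta_{1+}=\beta_{1-}$ and $f$ is symmetric, then Assumption 2 implies $\lambda<0$.*

*(ii) Fix $p\ge1$, $\omega>0$ and $\beta>0$ with $E\ln|1-\beta\eta_t|>0$. Let $\theta(a)$ be the parameter with $\alpha_p=a$, $\beta_{p-}=\beta$ and all other slopes zero. For every $a<1$ close enough to one, all parameters near $\theta(a)$ with positive volatility coefficients satisfy Assumption 2 and have $\lambda>0$.*

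*(iii) For $p=1$, some parameters with positive volatility coefficients satisfy Assumption 2 and have $\lambda=0$.*

For standard normal innovations, $E\ln|1-\beta\eta_t|\ge\ln\beta+E\ln|\eta_t|>\ln\beta-0.64$. Hence part (ii) applies to every $\beta\ge2$.

The mechanism is easiest to see for $p=1$. A small gap between two trajectories shrinks by a factor near $a$ at each positive observation, and grows on average at negative ones. Very large trajectories spend most of their time on the positive side, which makes the chain stable. The stationary process, however, is negative for a fraction of time much larger than $1-a$, so small gaps grow.

## 6 Conclusion and discussion

Within its region of geometric stability, the asymmetric linear double autoregression has three phases, separated by the sign of $\lambda$. They correspond to geometric forgetting, nonsummable forgetting, and the absence of any representation in terms of the innovations. Uniqueness of the stationary solution holds in law in all three phases, and pathwise in exactly the first two.

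Three questions remain. First, the bounds in (4.1) differ by a logarithm. Second, the proofs use positivity of all volatility coefficients, so homoscedastic threshold models are not covered. Third, they use piecewise affinity, so the square-root volatility of Ling (2007) needs a separate argument.

## Appendix: Technical proofs

Theorems 2 and 3 are proved first, and Theorem 1 is deduced from them. Put

$$\zeta(e)=2+\max_s\{\|A(s,e)\|+\|A(s,e)^{-1}\|\}.$$

In each regime, $|\det A(s,e)|=|a_p+eb_p|$ with $b_p\ne0$. Since $f$ is bounded and $\eta_t$ has a fractional moment, $E\zeta(\eta_t)^\epsilon<\infty$ for small $\epsilon>0$. The map $F(\cdot,e)$ is continuous and piecewise affine, so it is $\zeta(e)$-Lipschitz.

### A.1 Proof of Theorem 2

The lower bound is a volume estimate in the spirit of Mañé (1981), and the upper bound uses the covering argument of Ruelle (1978). Let $\Lambda(A)=\prod_i\max\{1,s_i(A)\}$. Since $0\le\ln\Lambda(\Phi_n)\le p\sum_{t=1}^n\ln\zeta(\eta_t)$, uniform integrability gives

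$$n^{-1}E\ln\Lambda(\Phi_n)\to\sum_i\lambda_i^+. \tag{A.1}$$

**Lemma 1.** *Let $\mathcal A$ be generated by $Y_{-p}$ and $\eta_1,\eta_2,\ldots$. Then $H(S_0^{n-1}\mid\mathcal A)\ge E\ln\Lambda(\Phi_n)-C$ for all $n$.*

*Proof.* Let $g(x)=(1+|x|)^{-2p}$. In any orthonormal coordinates, $g(x)\le\prod_i(1+|x_i|)^{-2}$. The singular value decomposition therefore gives

$$\int g(x)g(Ax+z)\,dx\le2^p/\Lambda(A)$$

for every matrix $A$ and vector $z$.

On $\{S_0^{n-1}=s\}$, we have $Y_n=\Phi^sY_0+z^s$, where $\Phi^s$ and $z^s$ are $\mathcal A$-measurable. Given $\mathcal A$, the density of $Y_0$ is bounded by a constant. With $w(s)=P(S_0^{n-1}=s\mid\mathcal A)$, it follows that

$$E\{w(S_0^{n-1})\Lambda(\Phi_n)g(Y_0)g(Y_n)\mid\mathcal A\}\le C\sum_sw(s)=C.$$

Apply Jensen's inequality to the logarithm, and use $E\ln(1+|Y_0|)<\infty$. ∎

*Proof of Theorem 2.* Fix $l\ge k\ge1$ and cut $S_0^{n-1}$ into blocks of length $k$. Discard the blocks within distance $l$ of either end. By stationarity,

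$$H(S_0^{n-1}\mid\mathcal A)\le\frac nkH(S_0^{k-1}\mid\eta_{-l},\ldots,\eta_l)+C(k+l).$$

Divide by $n$, let $n\to\infty$, and then let $l\to\infty$. Lemma 1 and (A.1) give $H(S_0^{k-1}\mid\boldsymbol\eta)\ge k\sum_i\lambda_i^+$.

For the reverse inequality, let $[x]$ be the dyadic cube of side $2^{-j}$ containing $x$. The logarithmic moment of $Y_0$ makes $H([Y_0])$ finite. By the chain rule and stationarity,

$$H(S_0^{nk-1}\mid\boldsymbol\eta)\le H([Y_0])+nH(S_0^{k-1}\mid[Y_0],\boldsymbol\eta)+nH([Y_k]\mid[Y_0],S_0^{k-1},\boldsymbol\eta).$$

An affine image of a cube, with linear part $\Phi_k$, meets at most $C\Lambda(\Phi_k)$ cubes, where $C$ depends only on $p$. The last entropy is thus at most $E\ln\Lambda(\Phi_k)+\ln C$. The middle one tends to zero as $j\to\infty$, because $S_0^{k-1}$ is a function of $(Y_0,\boldsymbol\eta)$. Divide by $nk$ and let $n$, $j$ and $k$ tend to infinity in this order. This proves (3.1).

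Finally, let $w_t$ be the mass that the conditional law of $Y_t$ given $\boldsymbol\eta$ assigns to the realized value $Y_t$. The recursion gives $w_{t+1}\ge w_t$. By stationarity and ergodicity, $w_t$ equals a constant $w$. If $w>0$, then $H(S_0^{n-1}\mid\boldsymbol\eta)\le-\ln w$ for all $n$, which forces $\lambda\le0$. ∎

### A.2 Proof of Theorem 3

Enlarge $\mathcal H$ so that, whenever it contains $\{u'x=z\}$ with $u_1=0$, it also contains $\{(u_2,\ldots,u_p,0)x=z\}$. The family remains finite and the exponents do not change. Call a path *regular* if none of its states lies in $\mathcal N$. After the enlargement, all but finitely many values of the next observation keep a regular path regular.

Fix a closed cube $K$ of positive volume inside one regime, and a multiple $N\ge4p$ of $k_0$. Let $\tau_0<\tau_1<\cdots$ be the nonnegative multiples of $N$ at which $Y_t\in K$. The $N$-step chain satisfies a geometric drift condition, and compact sets are small. Hence $\tau_0$ has an exponential tail under $\pi$, and $\tau_1$ has an exponential tail under $P_x$, uniformly in $x\in K$ (Meyn and Tweedie, 1993, Section 15.2). Define

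$$Z_k=Y_{\tau_k},\qquad B_k=A_{\tau_k}\cdots A_{\tau_{k-1}+1},\qquad M_k=\prod_{\tau_{k-1}<t\le\tau_k}\zeta(\eta_t).$$

Then $\|B_k^{\pm1}\|\le M_k$ and $\tau_k-\tau_{k-1}\le\log_2M_k$.

For a second trajectory with the same innovations, put $D_t=\widetilde Y_t-Y_t$. Let $J_k$ be the event that $\widetilde S_t\ne S_t$ for some $t\in[\tau_{k-1},\tau_k)$. Outside $J_k$, we have exactly $D_{\tau_k}=B_kD_{\tau_{k-1}}$.

**Lemma 2.** *There are $\kappa\in(0,\kappa_0/8)$ and $R<\infty$ such that, for $Y_0=x\in K$ and $D_0=d$:*

*(i) $EM_1^{8\kappa}\le C$ and $E\sum_{t=0}^{\tau_1}|D_t|^\kappa\le C|d|^\kappa$;*

*(ii) $P(J_1)\le C|d|^{4\kappa}$;*

*(iii) $E|D_{\tau_1}|^\kappa\le\rho|d|^\kappa$ if $|d|>R$.*

*Proof.* By the Cauchy–Schwarz inequality,

$$EM_1^{8\kappa}\le\sum_n\{E\zeta(\eta_1)^{16\kappa}\}^{n/2}P_x(\tau_1\ge n)^{1/2},$$

which is bounded for small $\kappa$. Since $|D_t|\le M_1|d|$ for $t\le\tau_1$, part (i) follows.

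For (ii), take a hyperplane $\{u'x=z\}$ in $\mathcal H$, and let $u_j$ be the first nonzero coordinate of $u$. If $t\ge j$, then $u'Y_t$ has a density bounded by $\sup f/(\omega|u_j|)$. If $t<j$, then $|u'Y_t-z|$ is bounded away from zero, by the enlargement of $\mathcal H$ and the choice of $K$. Thus $P_x\{\operatorname{dist}(Y_t,\mathcal N)\le\epsilon\}\le C\epsilon$ for all $t$. The event $\widetilde S_t\ne S_t$ requires $\operatorname{dist}(Y_t,\mathcal N)\le|D_t|$. For $0<|d|<1$, we obtain

$$P(J_1)\le P(M_1>|d|^{-1/2})+C|d|^{1/2}\ln(1/|d|)\le C|d|^{4\kappa}.$$

The other values of $d$ are trivial.

For (iii), Assumption 2 and Jensen's inequality give $E_z|Y_N|^\kappa\le\rho|z|^\kappa+C$ for all $z$. Hence $|\widetilde Y_{jN}|^\kappa-Cj$ is a supermartingale. Optional stopping from $j=1$ yields $E|\widetilde Y_{\tau_1}|^\kappa\le\rho|x+d|^\kappa+C$. Since $K$ is bounded, (iii) follows after increasing $\rho$. ∎

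The next lemma shows that suitable innovations can cancel any perturbation.

**Lemma 3.** *For every $\epsilon>0$,*

$$\inf_{x\in K,\,|D_0|\le R}P_x(|D_{\tau_1}|<\epsilon)>0,\qquad\inf_{x\in K,\,|v|=1}P_x(|B_1v|<\epsilon)>0.$$

*Proof.* In this proof, $D_t=(d_t,\ldots,d_{t-p+1})'$ denotes either $\widetilde Y_t-Y_t$ or $\Phi_tv$. In both cases,

$$d_t=\dot m_t+\eta_t\dot\sigma_t, \tag{A.2}$$

where $\dot m_t$ and $\dot\sigma_t$ are the differences, or directional derivatives, of $m$ and $\sigma$ at $Y_{t-1}$. Lag $i$ contributes at most $\bar\beta|d_{t-i}|$ in absolute value to $\dot\sigma_t$, where $\bar\beta=\max\beta_{i\pm}$. This contribution equals $\beta_{i+}d_{t-i}$ if the observations involved are positive, and $-\beta_{i-}d_{t-i}$ if they are negative.

We choose the innovations successively. Each is chosen from an interval, so the path of $Y$ can be kept regular.

If $\dot\sigma_t=0$, then $d_t=\dot m_t$ whatever $\eta_t$ is. If also $\dot m_t\ne0$, very large positive and negative choices of $\eta_t$ give values of $\dot\sigma_{t+1}$ that differ by $(\beta_{1+}+\beta_{1-})\dot m_t$. One of these values is nonzero. We can therefore arrange either $D_p=0$, or $\dot\sigma_s\ne0$ for some $s\le p+1$.

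In the second case, choose $\eta_s$ so large that the observations at time $s$ are positive and

$$\min_i\beta_{i+}\,|d_s|\ge1+p\bar\beta(1+|D_{s-1}|).$$

For $j=1,\ldots,p$, we then have $|\dot\sigma_{s+j}|\ge1$ as long as $|d_{s+1}|,\ldots,|d_{s+j-1}|\le1$. By (A.2), we can successively make $|d_{s+1}|,\ldots,|d_{s+p}|$ smaller than any $\epsilon_1\in(0,1)$. The innovations needed remain bounded as $\epsilon_1\to0$.

In either case, at least $p$ steps remain before time $N$. Use them to steer $Y_N$ into the interior of $K$, with innovations that stay bounded as $\epsilon_1\to0$. For small $\epsilon_1$, this gives $\tau_1=N$ and $|D_N|<\epsilon$. Both properties persist under small changes of the innovations and initial data. Positivity of $f$ and compactness complete the proof. ∎

We also need a tangent vector to be randomized when the terminal state is held fixed. Split a path into $w=(y_1,\ldots,y_{2p})$ and $z=(y_{2p+1},\ldots,y_N)$.

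**Lemma 4.** *There are $\epsilon>0$ and $C<\infty$ with the following property. For each $x\in K$ and unit vector $v$, there is a box $I_1\times I_2$ of paths $(w,z)$ with $Y_N\in K$, such that $P_x$ dominates $\epsilon$ times the uniform law on this box, and*

$$\frac1{\operatorname{vol}(I_1)}\int_{I_1}\ln|u'\Phi_Nv|\,dw\ge-C\qquad\text{for all }z\in I_2,\ |u|=1. \tag{A.3}$$

*Proof.* Fix $x$ and $v$, and write $\Phi_tv=(d_t,\ldots,d_{t-p+1})'$. Near a regular path, $m_t=m(Y_{t-1})$ and $\sigma_t=\sigma(Y_{t-1})$ are affine in the observations. A dot over such an expression denotes its linear part with each $y_s$ replaced by $d_s$. With $q_t=\dot\sigma_t/\sigma_t$, equation (A.2) becomes

$$d_t=\dot m_t+(y_t-m_t)q_t. \tag{A.4}$$

We regard these quantities as rational functions of the indeterminates $y_1,\ldots,y_N$. By induction, the denominators of $d_t$ and $q_t$ divide $\sigma_1\cdots\sigma_t$. For $t\ge2$, the affine polynomial $\sigma_t$ involves $y_{t-1}$, whereas no earlier $\sigma_s$ does. Thus $d_s$ has no pole along $\{\sigma_t=0\}$ when $s<t$.

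Write $\sigma_t=c_ty_{t-1}+R_t$, where $c_t\in\{\beta_{1+},-\beta_{1-}\}$. For $t\ge2$, put

$$Q_t=c_tm_{t-1}+R_t,\qquad\Gamma_t=\dot Q_t-Q_tq_{t-1}.$$

Substituting (A.4) at time $t-1$ gives $\dot\sigma_t=\dot Q_t+(\sigma_t-Q_t)q_{t-1}$, that is,

$$q_t=q_{t-1}+\Gamma_t/\sigma_t. \tag{A.5}$$

Neither $\Gamma_t$ nor $q_{t-1}$ involves the indeterminate $y_{t-1}$. Hence, if $\Gamma_t\not\equiv0$, then $q_t$ has a pole along $\{\sigma_t=0\}$. By (A.4), so does $d_t$. The choice of the observation at time $t-1$ affects $\Gamma_t$ only through $c_t$.

*Step 1: some regular path has $\Gamma_t\not\equiv0$ for some $t\in[p+1,2p]$.* Suppose not. Comparing the two values of $c_t$ gives $\dot m_{t-1}=m_{t-1}q_{t-1}$, so $d_{t-1}=q_{t-1}y_{t-1}$ for these $t$. By (A.5), $q_p=\cdots=q_{2p}=:q$. Therefore

$$q\sigma_{2p}=\dot\sigma_{2p}=q(\sigma_{2p}-\omega).$$

Since $\omega>0$, we get $q\equiv0$. Then $\Phi_{2p-1}v=0$ on an open set of paths, although $\Phi_{2p-1}$ is almost surely invertible.

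*Step 2: if $t\ge p+1$ and $\Gamma_t\not\equiv0$, one of the two signs of $y_t$ gives $\Gamma_{t+1}\not\equiv0$.* Along $\{\sigma_t=0\}$, the function $q_t$ has a pole and $\dot Q_{t+1}$ has none. So $\Gamma_{t+1}\equiv0$ requires $Q_{t+1}$ to be a constant multiple of $\sigma_t$. If this held for both values of $c_{t+1}$, then $R_{t+1}$ would also be such a multiple. But $R_{t+1}$ has constant term $\omega$ and does not involve $y_{t-p}$, whereas $\sigma_t$ does.

*Step 3: linear independence.* By Steps 1 and 2, there is a regular path on which $d_t$ has a pole along $\{\sigma_t=0\}$ for every $t\in(2p,3p]$. Extend it regularly so that $Y_N$ is interior to $K$.

Suppose that $\sum_{t=2p+1}^{3p}u_t(z)d_t\equiv0$ for polynomials $u_t$, not all zero. Take the largest $t$ with $u_t\not\equiv0$. The polynomial $\sigma_t$ involves the coordinate $y_{t-p}$ of $w$, so it cannot divide $u_t(z)$. The term $u_td_t$ then has a pole that no other term cancels, a contradiction.

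Consequently, the $p$ polynomials $\sigma_1\cdots\sigma_{3p}d_t$, $2p<t\le3p$, are linearly independent over $\mathbb R(z)$. Some $p\times p$ minor of their coefficient matrix in $w$ is therefore a nonzero polynomial in $z$. For almost every fixed $z$, they are linearly independent polynomials in $w$.

*Step 4: uniformity.* Take a small box around the path on which the regimes are constant and $Y_N\in K$. There $A_N\cdots A_{3p+1}$ depends only on $z$, and is invertible for almost every $z$. Choose $z_0$ at which both this invertibility and the independence in Step 3 hold, and shrink $I_2$ around $z_0$.

For $z\in I_2$, $|u|=1$, and initial data near $(x,v)$, the polynomial

$$w\mapsto\sigma_1\cdots\sigma_{3p}\,u'\Phi_Nv$$

now has bounded degree, and its supremum norm on $I_1$ is bounded below. For a nonzero polynomial $T$ of degree at most $l$, the set $\{w\in I_1:|T(w)|\le s\sup_{I_1}|T|\}$ has volume at most $Cs^{1/l}$ (Brudnyi and Ganzburg, 1973). Since $\sigma_1\cdots\sigma_{3p}$ is bounded on the box, (A.3) follows locally uniformly in $(x,v)$.

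The path density is positive and continuous, which gives the domination. A finite cover of the compact set of initial data makes $\epsilon$ and $C$ uniform. ∎

Put $\bar\lambda=N\lambda/\pi(K)$. The next lemma turns the logarithmic growth of a tangent vector into a martingale with constant drift. Its proof is a probabilistic counterpart of the quasi-multiplicativity of irreducible matrix products (Feng, 2009).

**Lemma 5.** *There is a bounded measurable function $h(x,v)$, defined for $x\in K$ and $|v|=1$, such that*

$$\xi=\ln|B_1v|+h(Z_1,B_1v/|B_1v|)-h(x,v)$$

*satisfies, for all such $x$ and $v$,*

$$E_x\xi=\bar\lambda,\qquad|\xi|\le\ln M_1+C,\qquad P_x(\xi<-1)\ge c. \tag{A.6}$$

*Proof.* Let $a_k(x,v)=E_x\ln|\Phi_{\tau_k}v|$ and $b_k(x)=E_x\ln\|\Phi_{\tau_k}\|$. Let $\ell_k$ be the mean of $b_k$ under $\pi(\cdot\mid K)$. The ergodic theorem gives $\tau_k/k\to N/\pi(K)$. By Lemma 2(i), it follows that $\ell_k/k\to\bar\lambda$ and $|\ell_{k+1}-\ell_k|\le C$.

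The law of $Z_1$ dominates a fixed multiple of Lebesgue measure on $K$, and $|b_{k+1}(x)-E_xb_k(Z_1)|\le C$. Hence

$$\sup b_{k+1}-\inf b_{k+1}\le\rho(\sup b_k-\inf b_k)+C.$$

Thus $|b_k-\ell_k|\le C$, and in particular $a_k\le\ell_k+C$.

For the lower bound, separate from $P_x$ the uniform component of mass $\epsilon$ given by Lemma 4. On this component, $\tau_1=N$. Given $z$, the later product $B=B_{k+1}\cdots B_2$ is independent of $w$. If $u$ is a leading right singular vector of $B$, then

$$|B\Phi_Nv|\ge\|B\|\,|u'\Phi_Nv|.$$

By (A.3), this component contributes at least $\epsilon(\ell_k-C)$ to $a_{k+1}(x,v)$. The remainder contributes at least $(1-\epsilon)\inf a_k-E_x\ln M_1$. Therefore

$$\ell_{k+1}-\inf a_{k+1}\le(1-\epsilon)(\ell_k-\inf a_k)+C,$$

and so $|a_k-\ell_k|\le C$. The Markov property now gives $|\ell_{k+j}-\ell_k-\ell_j|\le C$. Together with $\ell_k/k\to\bar\lambda$, this implies

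$$\sup_{k,x,v}|a_k(x,v)-k\bar\lambda|<\infty. \tag{A.7}$$

Define $Tg(x,v)=E_x\{\ln|B_1v|-\bar\lambda+g(Z_1,B_1v/|B_1v|)\}$. Then $T^k0=a_k-k\bar\lambda$. By (A.7) and Fatou's lemma, $g=\liminf_kT^k0$ is bounded and satisfies $Tg\le g$. The sequence $T^kg$ is decreasing and uniformly bounded, so its limit $h$ satisfies $Th=h$. This is the first assertion of (A.6). The second is immediate, and the third follows from Lemma 3. ∎

*Proof of Theorem 3.* Consider a coupled pair. Write $\Delta_k=D_{\tau_k}$, and let $E_k$ denote expectation given the history of both trajectories up to $\tau_k$. The stationary marginals and the Cauchy–Schwarz inequality give

$$E\sum_{t=0}^{\tau_0}|D_t|^\kappa\le C\sum_tP(\tau_0\ge t)^{1/2}<\infty. \tag{A.8}$$

Let $v_k=\Delta_k/|\Delta_k|$, with a fixed unit vector used if $\Delta_k=0$. Put $U_k=\ln|\Delta_k|+h(Z_k,v_k)\in[-\infty,\infty)$. Let $\xi_{k+1}$ be the variable in Lemma 5 for the excursion starting from $(Z_k,v_k)$. Outside $J_{k+1}$, we have $U_{k+1}=U_k+\xi_{k+1}$.

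For a large constant $L$, define $r_0=0$ and

$$r_{k+1}=\begin{cases}\mathbf 1\{U_{k+1}\le-L-1\},&r_k=0,\\(r_k-\xi_{k+1})^+\,\mathbf 1(J_{k+1}^c),&r_k>0.\end{cases}$$

By induction, $r_k>0$ implies $U_k\le-L-r_k$. Lemma 2 therefore gives

$$|\Delta_k|\le Ce^{-L-r_k},\qquad E_k\mathbf 1(J_{k+1})\le Ce^{-4\kappa(L+r_k)}\qquad\text{if }r_k>0, \tag{A.9}$$

with $C$ independent of $L$. Lemma 3 gives a constant $c_L>0$ such that

$$E_k\mathbf 1\{r_{k+1}=1\}\ge c_L\qquad\text{if }r_k=0\text{ and }|\Delta_k|\le R. \tag{A.10}$$

**The case $\lambda<0$.** We combine contraction near the diagonal with drift at infinity, as in Hairer, Mattingly and Scheutzow (2011). By (A.6) and Lemma 2(i), some $a\in(0,\kappa]$ satisfies $E_ke^{a\xi_{k+1}}\le\rho$. By (A.9), we can fix $L$ and $\rho_1<1$ such that $E_ke^{-ar_{k+1}}\le\rho_1e^{-ar_k}$ whenever $r_k>0$.

Let $W_k=e^{-ar_k}+\epsilon|\Delta_k|^\kappa$. Lemma 2, (A.9) and (A.10) give

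$$E_kW_{k+1}\le\begin{cases}(\rho_1+C\epsilon)e^{-ar_k},&r_k>0,\\1-c_L(1-e^{-a})+C\epsilon R^\kappa,&r_k=0,\ |\Delta_k|\le R,\\1+\epsilon\rho|\Delta_k|^\kappa,&r_k=0,\ |\Delta_k|>R.\end{cases}$$

For small fixed $\epsilon>0$, each line is at most $\rho_2W_k$ for some $\rho_2<1$. Hence $E|\Delta_k|^\kappa\le C\rho_2^k$. For any $k$, Lemma 2(i) yields

$$E|D_t|^\kappa\le CP(\tau_k>t)^{1/2}+C\sum_{j\ge k}\rho_2^j.$$

The exponential moments of the return times give $P(\tau_k>t)\le C^{k+1}e^{-ct}$. Taking $k=\lfloor\epsilon_1t\rfloor$ with $\epsilon_1$ small proves (i).

**The upper bound for $\lambda=0$.** We build a submartingale near the diagonal, a method that goes back to Baxendale and Stroock (1988). Define

$$\varphi(r)=r-\kappa^{-1}(1-e^{-\kappa r})\quad(r\ge0),\qquad\varphi(r)=0\quad(r<0).$$

This function is convex, $0\le\varphi(r)\le r^+$, and $\varphi''(r)=\kappa e^{-\kappa r}$ for $r>0$. Thus, for $r>0$,

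$$\varphi(r-\xi)\ge\varphi(r)-(1-e^{-\kappa r})\xi+\tfrac\kappa2e^{-\kappa(r+1)}\mathbf 1\{\xi<-1\}.$$

Use (A.6), and bound the loss on $J_{k+1}$ by (A.9) and the Cauchy–Schwarz inequality. On $\{r_k>0\}$, this gives

$$E_k\varphi(r_{k+1})-\varphi(r_k)\ge ce^{-\kappa r_k}-C(1+r_k)e^{-2\kappa(L+r_k)}\ge\tfrac c2e^{-\kappa r_k}$$

once $L$ is large. Combining this with (A.9) and (A.10), we have in all cases

$$E_k\varphi(r_{k+1})-\varphi(r_k)\ge c|\Delta_k|^\kappa\mathbf 1\{|\Delta_k|\le R\}.$$

On the other hand, $E_k\xi_{k+1}=0$ implies $E_kr_{k+1}^2\le r_k^2+C$. Hence $E\varphi(r_n)\le C\sqrt n$, and summation gives

$$\sum_{k<n}E\big(|\Delta_k|^\kappa\mathbf 1\{|\Delta_k|\le R\}\big)\le C\sqrt n.$$

By Lemma 2,

$$E_k|\Delta_{k+1}|^\kappa\le\rho|\Delta_k|^\kappa+C|\Delta_k|^\kappa\mathbf 1\{|\Delta_k|\le R\}.$$

Summing again gives $\sum_{k\le n}E|\Delta_k|^\kappa\le C\sqrt n$. Since $\tau_k\ge k$, Lemma 2(i) and (A.8) yield $\sum_{t=0}^nE|D_t|^\kappa\le C\sqrt n$. The upper bound in (4.1) follows from $\min\{1,|d|\}\le|d|^\kappa$.

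**The lower bound for $\lambda=0$.** Start from $x\in K$ and fix a unit vector $v$. By Lemma 5, $\ln|\Phi_{\tau_k}v|$ differs by a bounded amount from a mean-zero martingale $X_k$. Its increments have conditional variances bounded below and conditional fourth moments bounded above.

The stopping time $\nu=\min\{k:\tau_k\ge n\}$ satisfies $\nu\le n$ and $n\le E\tau_\nu\le CE\nu$. Therefore $EX_\nu^2\ge cn$, and Burkholder's inequality gives $EX_\nu^4\le Cn^2$. By Hölder's inequality,

$$EX_\nu^+=\tfrac12E|X_\nu|\ge c\sqrt n.$$

Also $\ln\|\Phi_n\|\ge X_\nu-C-\max_{k\le n}\ln M_k$, and the expected maximum is $O(\ln n)$. Since $\pi(K)>0$, Lemma 1 gives, for large $n$,

$$H(S_0^{n-1}\mid\mathcal A)\ge c\sqrt n. \tag{A.11}$$

Now obtain $\widetilde Y$ from the stationary solution by keeping $Y_{-p}$ and resampling $\eta_{1-p},\ldots,\eta_0$. Given $\mathcal A$, the two trajectories are independent. Hence $H(S_t\mid\mathcal A)\le H(S_t\mid\widetilde S_t)$ for $t\ge0$. Put $Q=\sum_{t=0}^{n-1}P(S_t\ne\widetilde S_t)$. Fano's inequality and concavity give

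$$H(S_0^{n-1}\mid\mathcal A)\le Q\ln(Cn/Q).$$

With (A.11), this implies $Q\ge c\sqrt n/\ln n$.

It remains to compare $Q$ with $\sum_t\delta_t$. Take a hyperplane $\{u'x=z\}$ in $\mathcal H$, with first nonzero coordinate $u_j$. For an affine function $l$,

$$u'Y_t-z=u_j\sigma(Y_{t-j})\{\eta_{t-j+1}-\psi(Y_{t-j})\},\qquad\psi=(l-m)/\sigma.$$

The function $\psi$ is Lipschitz, because $l-m$ and $\sigma$ are Lipschitz and $\sigma(x)\ge c(1+|x|)$. For $t\ge p$, the hyperplane separates $Y_t$ from $\widetilde Y_t$ only if $\eta_{t-j+1}$ lies between $\psi(Y_{t-j})$ and $\psi(\widetilde Y_{t-j})$. Since $f$ is bounded,

$$P(S_t\ne\widetilde S_t)\le C\sum_{j=1}^pE\min\{1,|D_{t-j}|\}.$$

Resampling the $p$ innovations one at a time gives $E\min\{1,|D_t|\}\le p\sum_{|i|<p}\delta_{t+i}$, where $\delta_s=0$ for $s<0$. Thus $Q\le p+C\sum_{t=0}^{n+p}\delta_t$, which completes the proof of (4.1). ∎

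### A.3 Proof of Theorem 1

*(a) implies (b).* Take a coupled pair with independent initial values. Theorem 3 gives $\liminf_nE|Y_n-\widetilde Y_n|^\kappa=0$. By Fubini's theorem, there are deterministic points $x_n$ with $\liminf_nE|Y_n-Y_n^{x_n}|^\kappa=0$. After a time shift, $Y_0$ is a limit in probability of functions of $\eta_0,\eta_{-1},\ldots$. Stationarity then gives (1.1).

*(b) implies (c).* All stationary solutions have the same joint law with their innovations. Each therefore satisfies (1.1) with the same $G$.

*(c) implies (d).* Take two copies of the solution that are conditionally independent given $\boldsymbol\eta$. They coincide only if their conditional law is a point mass.

*(d) implies (a).* The left side of (3.1) vanishes, so $\lambda\le0$.

*(b) is equivalent to (e).* Assume (b) and fix $\epsilon>0$. For some $k$ and measurable $G_k$, the variable $V_n=G_k(\eta_n,\ldots,\eta_{n-k+1})$ satisfies $P(|Y_n-V_n|>\epsilon)<\epsilon$ for all $n$. The law of $Y_{n-k}^x$ converges to $\pi$ in total variation, and $Y_{n-k}^x$ is independent of the later innovations. Hence $P(|Y_n^x-V_n|>\epsilon)<2\epsilon$ for large $n$, which proves (e). Conversely, (e) gives (b) by the time shift used above. ∎

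### A.4 Proof of Theorem 4

(i) As $x\to\infty$, symmetry shows that $|Y_{k_0}^x|/x$ converges in law to $\prod_{t=1}^{k_0}|\alpha_1+\beta_{1+}\eta_t|$. Assumption 2 and Fatou's lemma give $E|\alpha_1+\beta_{1+}\eta_t|^{\kappa_0}<1$. By (5.1) and Jensen's inequality, $\lambda<0$.

(ii) Rescale so that $\omega=1$. We first study

$$y_t=ay_{t-1}+\eta_t(1-\beta y_{t-1}^-),\qquad0\le a<1. \tag{A.12}$$

Choose $\kappa\in(0,1)$ with $E\{(1-\beta\eta_t)^+\}^\kappa<1$. This is possible because the expectation tends to $P(\beta\eta_t<1)<1$ as $\kappa\to0$. Then choose $b\ge1$ so large that

$$\rho_1=E\{(1-\beta\eta_t)^+\}^\kappa+b^{-1}E|\beta\eta_t|^\kappa<1.$$

The function $V(y)=(y^+)^\kappa+b|y^-|^\kappa$ is subadditive. Uniformly in $a$, it satisfies

$$E_yV(y_1)\le\rho_1V(y)+C\quad(y<0),\qquad E_yV(y_1)\le a^\kappa V(y)+C\quad(y\ge0).$$

Thus (A.12) satisfies Assumption 2, and has a unique invariant law $\pi$ with $\int V\,d\pi<\infty$.

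The constant $C$ can be dropped for large positive $y$. Indeed,

$$V(1+s)\le1+\kappa s-cs^2\mathbf 1\{|s|\le1/2\}+Cs^2\mathbf 1\{|s|>1/2\}.$$

Since $\eta_t$ has mean zero and variance one, this gives $EV(u+\eta_t)\le u^\kappa$ for all $u$ above some $u_0$. For $a$ near one, we obtain $E_yV(y_1)\le a^\kappa V(y)+C\mathbf 1\{y\le2u_0\}$. Integration yields

$$(1-a^\kappa)\int V\,d\pi\le C\pi((-\infty,2u_0]). \tag{A.13}$$

For every $R>0$, invariance gives $\pi_-\ge\pi([0,R])P(\eta_t<-R)$. Hence $\pi((-\infty,R])\le C_R\pi_-$, with $C_R$ independent of $a$. By (A.13) and Markov's inequality,

$$1\le C_R\pi_-+\frac{C\pi_-}{R^\kappa(1-a)}.$$

Multiply by $(1-a)/\pi_-$, let $a\uparrow1$, and then let $R\to\infty$. This shows that $(1-a)/\pi_-\to0$.

The map $(u,v)\mapsto E\ln|u+v\eta_t|$ is continuous away from the origin, because the bounded density and finite variance give uniform integrability. Therefore

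$$\pi_+\ln a+\pi_-E\ln|a-\beta\eta_t|>0 \tag{A.14}$$

for all $a<1$ close enough to one.

At $\theta(a)$, model (1.2) consists of $p$ independent interlaced copies of (A.12). It satisfies Assumption 2, and the right side of (5.1) equals the quantity in (A.14).

Both properties persist under perturbation. For parameters $\theta$ and $\vartheta$ in a bounded set,

$$|Y_{k_0}^x(\theta)-Y_{k_0}^x(\vartheta)|\le C|\theta-\vartheta|(1+|x|)\prod_{t=1}^{k_0}(1+|\eta_t|).$$

Hence Assumption 2 holds near $\theta(a)$ with common constants, and the invariant laws there are tight. Joint continuity of the recursion and uniqueness of the invariant law make these laws weakly continuous in the parameter. They have densities, so $\pi_\pm$ are continuous as well. The right side of (5.1) thus remains positive near $\theta(a)$, and $\lambda\ge p^{-1}\sum_i\lambda_i>0$.

(iii) Since $f$ is bounded, $E\ln|1-\beta\eta_t|\to\infty$ as $\beta\to\infty$. We may therefore fix $a$ and $\beta$ as in (ii). Consider the segment

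$$0\le\alpha_1\le a,\qquad\beta_{1+}=\epsilon,\qquad\beta_{1-}=\beta.$$

By the perturbation argument and compactness, Assumption 2 holds on the whole segment for small $\epsilon>0$, and $\lambda$ is continuous along it. At $\alpha_1=a$, it is positive. At $\alpha_1=0$, it equals

$$P(\eta_t>0)\ln\epsilon+P(\eta_t<0)\ln\beta+E\ln|\eta_t|,$$

which is negative for small $\epsilon$. Hence $\lambda$ vanishes at an intermediate point. ∎
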